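# Swapping Two Samples: A Short Proof of the Sparsity-Aware Robustness Certificate for Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bojchevski, Gasteiger and Günnemann (2020) showed that sparsity-aware randomized smoothing has a tight robustness certificate whose cost depends neither on the input dimension nor on the number of categories. Their derivation treats binary data, vanishing flip probabilities and categorical data separately, the last with regions indexed by nine counts. We replace the three analyses by one identity, obtained by adding noise to the clean and the perturbed input together and swapping the two outcomes. The identity involves no division and holds for every alphabet and all flip probabilities. The resulting proof is self-contained and recovers the full certificate. It also covers two claims that the original paper states without proof: the worst perturbation lies on the sphere, and $(r+1)^2$ regions suffice for categorical data at radius $r$.

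## 1. Introduction

A robustness certificate guarantees that no admissible perturbation changes a prediction. Since we rely on certificates in place of testing, their proofs should be easy to check.

Randomized smoothing (Cohen et al., 2019) certifies the majority vote of a classifier over noisy copies of its input. On sparse data such as graphs, the noise has to treat zeros and non-zeros differently, or it drowns the signal. Bojchevski et al. (2020), henceforth BGG, introduced such noise. Their main result is that the tight certificate against $r$ edits can be read off from a few regions of constant likelihood ratio: $r+1$ for binary data, and at most $(r+1)^2$ for any number of categories.

Their argument computes the likelihood ratio case by case. For binary data, it counts two kinds of flips and cancels factors in a quotient. When a flip probability vanishes the quotient breaks down, and a second family of regions is built. Categorical data needs a third family, with nine indices, whose members then have to be merged.

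In this paper we prove the same result with a single construction. We make two contributions:

1. **One proof for all cases.** One identity (Proposition 2) yields the binary certificate (Theorem 1) and the general certificate (Theorem 2) for all flip probabilities in $[0,1]$. BGG spread their main result over their Propositions 1–3 and Sections 2.2, 3, 4.4 and 5. The two theorems collect these statements.
2. **No omitted steps.** We prove the optimality of the greedy solution, the reduction from the ball to the sphere, and the bound $(r+1)^2$. No outside result is used.

The key observation is that the asymmetry between zeros and ones disappears when we randomize both inputs at once. Wherever two binary inputs differ, the pair holds one zero and one one, whether the attacker added or deleted the bit. Swapping two different outcomes there exchanges "both bits kept" with "both bits flipped". The order of the regions therefore rests on comparing two numbers. For larger alphabets, we only need to know how many zeros and how many non-zeros were kept.

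## 2. Background and Preliminaries

Let $\mathcal X=\{0,\dots,K-1\}^d$ with $K\ge2$. We use the convention $0^0=1$. The proofs of Propositions 1 and 2 and of both theorems are in Appendix A.

### 2.1. Randomized Smoothing Framework

Given a possibly random base classifier $f$ and a randomization scheme $\phi$, the smoothed classifier predicts the most likely value of $f(\phi(x))$. For a clean input $x$ and a perturbed input $\tilde x$, write
$$P(z)=\Pr(\phi(x)=z),\qquad \tilde P(z)=\Pr(\phi(\tilde x)=z).$$
Suppose we know only that the class $y^*$ has probability $p$ at $x$. Let $h(z)$ be the probability that a base classifier outputs $y^*$ on $z$. The smallest possible probability of $y^*$ at $\tilde x$ is
$$\rho_{x,\tilde x}(p)=\min\Big\{\sum_z h(z)\tilde P(z)\;:\;h:\mathcal X\to[0,1],\ \sum_z h(z)P(z)=p\Big\}.\tag{1}$$
This is the certificate of Lee et al. (2019) and BGG. The prediction is certified if $\rho_{x,\tilde x}(p)>1/2$ for every admissible $\tilde x$. Computing the *tight* certificate means solving (1) exactly.

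### 2.2. Solving the Optimization Problem

We call $\mathcal R\subseteq\mathcal X$ a *region* if
$$P(z)\tilde P(w)=P(w)\tilde P(z)\qquad\text{for all }z,w\in\mathcal R.\tag{2}$$
Equivalently, the likelihood ratio $\eta=P/\tilde P\in[0,\infty]$ is constant on $\mathcal R$, ignoring points that neither input can reach. For reachable points, $\eta(z)\ge\eta(w)$ likewise means $P(z)\tilde P(w)\ge P(w)\tilde P(z)$.

A partition into regions solves (1) greedily. This is the lemma of Neyman and Pearson (1933), in the form used by Lee et al. (2019).

**Proposition 1.** *Partition $\mathcal X$ into regions. List those with positive $P$-mass as $\mathcal R_1,\dots,\mathcal R_I$, so that $\lambda_i=\tilde P(\mathcal R_i)/P(\mathcal R_i)$ is non-decreasing. Write $p\in[0,1]$ as $p=\sum_{i<\ell}P(\mathcal R_i)+\theta P(\mathcal R_\ell)$ with $\theta\in[0,1]$. Then*
$$\rho_{x,\tilde x}(p)=\sum_{i<\ell}\tilde P(\mathcal R_i)+\theta\,\tilde P(\mathcal R_\ell).\tag{3}$$
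*A minimizer is the function $h_p$ that equals $1$ on $\mathcal R_1,\dots,\mathcal R_{\ell-1}$, equals $\theta$ on $\mathcal R_\ell$, and vanishes elsewhere.*

By (3), $\rho_{x,\tilde x}$ is non-decreasing, so a lower confidence bound may be used in place of $p$.

## 3. Threat Model

Let $\mathcal C=\{i:x_i\ne\tilde x_i\}$ be the set of edited coordinates. An edit is an *addition* if $x_i=0$, a *deletion* if $\tilde x_i=0$, and a *change* otherwise.

Fix budgets $r_a,r_d,r_c$ for the three kinds, with $r_c=0$ if $K=2$, and let $r=r_a+r_d+r_c$. The ball $\mathcal B(x)$ contains the inputs whose edits stay within the budgets. The sphere $\mathcal S(x)$ contains those that meet them exactly.

Like BGG, we work with budgets for which the sphere is non-empty. Any other ball, including an $\ell_0$-ball, is a finite union of balls with this property.

## 4. Sparsity-Aware Certificate

### 4.1. The Randomization Scheme

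The scheme of BGG has parameters $p_+,p_-\in[0,1]$ and acts on the coordinates independently. It keeps a zero with probability $a_0$ and moves it to each other value with probability $b_0$. For a non-zero the corresponding probabilities are $a_1$ and $b_1$, where
$$a_0=1-p_+,\qquad b_0=\frac{p_+}{K-1},\qquad a_1=1-p_-,\qquad b_1=\frac{p_-}{K-1}.$$

### 4.2. Swapping Two Samples

Apply the noise to the concatenation $[x,\tilde x]$, and let this vector have $n_0$ zeros and $n_1$ non-zeros. Any given outcome that keeps $j$ of the zeros and $k$ of the non-zeros unchanged has probability
$$M(j,k)=a_0^{\,j}\,b_0^{\,n_0-j}\,a_1^{\,k}\,b_1^{\,n_1-k}.$$
The two sides of (2) are the probabilities of the outcomes $[z,w]$ and $[w,z]$. To compare them we only need the effect of the swap on $j$ and $k$. It is described by two scores, which measure how much better $z$ matches $\tilde x$ than $x$:
$$\begin{aligned}U(z)&=\#\{i:z_i=\tilde x_i=0\}-\#\{i:z_i=x_i=0\},\\ V(z)&=\#\{i:z_i=\tilde x_i\ne0\}-\#\{i:z_i=x_i\ne0\}.\end{aligned}$$

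**Proposition 2.** *Let $(j,k)$ and $(j',k')$ be the numbers of zeros and non-zeros kept by $[z,w]$ and by $[w,z]$, respectively. Then $P(z)\tilde P(w)=M(j,k)$ and $P(w)\tilde P(z)=M(j',k')$, and*
$$j-j'=U(w)-U(z),\qquad k-k'=V(w)-V(z).$$

Both scores are sums over coordinates. Coordinate $i$ contributes $(0,0)$ to $(U,V)$ unless $i\in\mathcal C$ and $z_i\in\{x_i,\tilde x_i\}$. Table 1 lists the remaining cases.

*Table 1. Contribution of an edited coordinate to $(U,V)$.*

| Edit | $z_i=x_i$ | $z_i=\tilde x_i$ |
|---|---|---|
| addition | $(-1,0)$ | $(0,1)$ |
| deletion | $(0,-1)$ | $(1,0)$ |
| change | $(0,-1)$ | $(0,1)$ |

### 4.3. Poisson-Binomial Regions for Binary Data

Let $Q(z)=\#\{i\in\mathcal C:z_i\ne x_i\}$. We write $\mathrm{PB}([\alpha,m],[\beta,n])$ for the distribution of the number of successes in $m+n$ independent trials, of which $m$ have success probability $\alpha$ and $n$ have success probability $\beta$.

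**Theorem 1 (binary data).** *Let $K=2$, $p_+,p_-\in[0,1]$ and $\tilde x\in\mathcal S(x)$.*

*(i) The $r+1$ sets $\{Q=q\}$, $0\le q\le r$, partition $\mathcal X$ into regions. Their likelihood ratio $\eta_q$ is non-increasing in $q$ if $p_++p_-<1$, constant if $p_++p_-=1$, and non-decreasing if $p_++p_->1$. For $0<p_+,p_-<1$, the first and last cases are strict and*
$$\eta_q=\Big[\frac{p_+}{1-p_-}\Big]^{q-r_d}\Big[\frac{p_-}{1-p_+}\Big]^{q-r_a}.\tag{4}$$

*(ii) The distribution of $Q$ is $\mathrm{PB}([p_+,r_a],[p_-,r_d])$ under $P$, and $\mathrm{PB}([1-p_-,r_a],[1-p_+,r_d])$ under $\tilde P$.*

*(iii) For every $p$, the value $\rho_{x,\tilde x}(p)$ depends on $x,\tilde x$ only through $r_a,r_d$, and equals $\min_{x'\in\mathcal B(x)}\rho_{x,x'}(p)$. It can be computed exactly, without sorting, in $O(r^2)$ arithmetic operations, independently of $d$.*

**Vanishing flip probabilities.** These are covered by the theorem. For example, if $p_+=0$, then (ii) gives $Q\le r_d$ under $P$ and $Q\ge r_d$ under $\tilde P$. Thus $\{Q<r_d\}$, $\{Q=r_d\}$ and $\{Q>r_d\}$ are regions, and the middle one has masses $p_-^{r_d}$ and $p_-^{r_a}$. Up to unreachable points, these are the three regions of BGG's Appendix C.

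## 5. General Certificate for Discrete Data

For larger alphabets we keep both scores. Let $c_0=(K-2)b_0$ and $c_1=(K-2)b_1$.

**Theorem 2 (discrete data).** *Let $K\ge2$, $p_+,p_-\in[0,1]$ and $\tilde x\in\mathcal S(x)$.*

*(i) The level sets of $(U,V)$ partition $\mathcal X$ into at most $(r+1)^2-r_c^2$ regions. If $p_+=p_-$, the $2r+1$ sets $\{U+V=q\}$, $-r\le q\le r$, also partition $\mathcal X$ into regions.*

*(ii) The masses of $\{U=u,V=v\}$ under $P$ and $\tilde P$ are the coefficients of $s^ut^v$ in*
$$\begin{aligned}G&=(a_0s^{-1}+b_0t+c_0)^{r_a}\,(a_1t^{-1}+b_1s+c_1)^{r_d}\,(a_1t^{-1}+b_1t+c_1)^{r_c},\\ \tilde G&=(b_1s^{-1}+a_1t+c_1)^{r_a}\,(b_0t^{-1}+a_0s+c_0)^{r_d}\,(b_1t^{-1}+a_1t+c_1)^{r_c},\end{aligned}$$
*respectively. Setting $s=t$ gives the masses of the level sets of $U+V$.*

*(iii) For every $p$, the value $\rho_{x,\tilde x}(p)$ depends on $x,\tilde x$ only through $r_a,r_d,r_c$, and equals $\min_{x'\in\mathcal B(x)}\rho_{x,x'}(p)$. It can be computed exactly in $O(r^3)$ arithmetic operations, or $O(r^2)$ if $p_+=p_-$, independently of $d$ and $K$.*

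### 5.1. Comparison with Existing Proofs

To our knowledge, BGG's is the only earlier derivation of these regions for $p_+\ne p_-$. Table 2 compares it with ours. Their binary calculation for $0<p_+,p_-<1$ is already short. The saving is that an equally short argument now proves all cases, so the two further constructions are no longer needed.

*Table 2. The steps of the two proofs.*

| Step | BGG | This paper |
|---|---|---|
| Binary regions and their order | Simplify a quotient, then study its dependence on $q$ | Proposition 2 |
| $p_+=0$ or $p_-=0$ | Separate regions (their Appendix C) | No separate case |
| Categorical regions | Nine indices, then merging (their Appendix M) | Proposition 2 |
| Bound $(r+1)^2$ | Stated without proof | Ranges of $U$ and $V$ |
| Computing the masses | Recursion of Chen and Liu (1997); enumeration of three multinomials | Multiply $r$ trinomials |
| Greedy solution | Cited | Proved |
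| Ball to sphere | Stated without proof | Proved |

The categorical algorithm also becomes simpler. BGG enumerate $\binom{r_a+2}{2}\binom{r_d+2}{2}\binom{r_c+2}{2}$ cells before merging, which can be of order $r^6$. With ten edits of each kind, that is $287{,}496$ cells. Theorem 2 works directly with at most $861$ regions.

## 6. Joint Certificates for GNNs

For a graph neural network, $x$ consists of an adjacency block $A$ and an attribute block $F$, each with its own budgets and flip probabilities. Both sides of (2) factor over the blocks. A product of regions is therefore a region, and its masses are the products of the blocks' masses.

Theorem 1 thus gives BGG's $(r_a^A+r_d^A+1)(r_a^F+r_d^F+1)$ joint regions, and Proposition 1 gives the tight joint certificate. The reduction to the sphere in Appendix A applies unchanged, with the edits completed in each block.

## 7. Related Work

The noise model, the certificate and the restriction to the edited coordinates are due to BGG. For $p_+=p_-$, Lee et al. (2019) showed that the likelihood ratio depends only on $\|z-x\|_0-\|z-\tilde x\|_0$, and Jia et al. (2020) and Wang et al. (2021) use this fact for graphs. That difference equals $U+V$. Our scores split it into a part for zeros and a part for non-zeros.

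Later work reuses the sparse certificate (Zargarbashi and Bojchevski, 2025) or replaces it by a different, variance-based bound (Schuchardt et al., 2023). Chen et al. (2026) treat (1) as a fractional knapsack problem and derive the masses for uniform and absorbing noise. Delattre et al. (2026) combine such noise with Gaussian noise. Dvijotham et al. (2020) and Saxena et al. (2026) give dual formulations for general noise. These offer an alternative to Proposition 1, but the divergences of a specific scheme still have to be evaluated.

Our tools are classical. Comparing likelihood ratios through cross products is standard in the theory of monotone likelihood ratios (Karlin and Rubin, 1956). Condition (2) is the proportionality criterion behind minimal sufficient statistics (Lehmann and Scheffé, 1950). Multiplying generating functions is the convolution used for privacy loss distributions (Sommer et al., 2019). The reduction to the sphere is a simple case of the comparison of experiments (Blackwell, 1953), and the proof of Proposition 1 is the usual Neyman–Pearson argument. What we add is the reading of (2) as a swap of outcomes for the single input $[x,\tilde x]$, together with the two scores it produces.

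## 8. Conclusion

We derived the sparsity-aware certificate by counting the zeros and non-zeros that are kept before and after two samples are swapped. The same count handles binary data, categorical data and degenerate noise. It produces the small partitions directly, with no finer partition to build and merge.

## A. Proofs

*Proof (Proposition 1).* Summing (2) over $w\in\mathcal R_i$ shows that $\tilde P=\lambda_iP$ on $\mathcal R_i$. The function $h_p$ is feasible and has the value (3). For any feasible $h$ we have $\sum_z(h-h_p)P=0$, and so
$$\sum_z(h-h_p)\tilde P=\sum_z(h-h_p)(\tilde P-\lambda_\ell P).$$
Every term on the right is non-negative, because $h_p=1$ wherever $\tilde P<\lambda_\ell P$ and $h_p=0$ wherever $\tilde P>\lambda_\ell P$. $\square$

*Proof (Proposition 2).* In the product $P(z)\tilde P(w)$, each zero of $[x,\tilde x]$ contributes $a_0$ if $[z,w]$ keeps it and $b_0$ otherwise. Each non-zero likewise contributes $a_1$ or $b_1$. The product is thus $M(j,k)$, and by the same reasoning $P(w)\tilde P(z)=M(j',k')$. Moreover,
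$$\begin{aligned}j&=\#\{i:z_i=x_i=0\}+\#\{i:w_i=\tilde x_i=0\},\\ j'&=\#\{i:w_i=x_i=0\}+\#\{i:z_i=\tilde x_i=0\}.\end{aligned}$$
Subtracting gives $j-j'=U(w)-U(z)$. Replacing "$=0$" by "$\ne0$" gives $k-k'=V(w)-V(z)$. $\square$

*Proof (Theorems 1 and 2).* We prove the corresponding parts together.

**(i) Regions.** If $z$ and $w$ have the same scores, Proposition 2 gives $(j,k)=(j',k')$, so (2) holds. By Table 1,
$$-r_a\le U\le r_d,\qquad -r_d-r_c\le V\le r_a+r_c.$$
Hence there are at most $(r+1-r_c)(r+1+r_c)=(r+1)^2-r_c^2$ level sets. If $p_+=p_-$, then $M(j,k)$ depends only on $j+k$, so equal values of $U+V$ already imply (2). Table 1 gives $|U+V|\le r$.

Now let $K=2$. By Table 1, the scores at $z=x$ are $(-r_a,-r_d)$, and each flip in $\mathcal C$ adds $(1,1)$. Thus $(U,V)=(Q-r_a,Q-r_d)$, and the regions above are the level sets of $Q$. If $m=Q(w)-Q(z)\ge0$, then $j-j'=k-k'=m$, so
$$P(z)\tilde P(w)=\gamma\,(a_0a_1)^m,\qquad P(w)\tilde P(z)=\gamma\,(b_0b_1)^m,\tag{5}$$
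where $\gamma=a_0^{j'}b_0^{n_0-j}a_1^{k'}b_1^{n_1-k}\ge0$. Since $a_0a_1-b_0b_1=1-p_+-p_-$, this proves the ordering.

For $0<p_+,p_-<1$ we have $\gamma>0$, which gives strictness. Taking $z=x$ in (5) gives $\eta_q=\eta(x)\,\big(\tfrac{b_0b_1}{a_0a_1}\big)^q$. As $\eta(x)=(a_0/b_1)^{r_a}(a_1/b_0)^{r_d}$, this is (4).

**(ii) Masses.** The coordinates are independent, so the expectation of $s^Ut^V$ is a product with one factor per edit. Consider the three events $z_i=x_i$, $z_i=\tilde x_i$ and $z_i\notin\{x_i,\tilde x_i\}$.

- Under $P$ their probabilities are $(a_0,b_0,c_0)$ if $x_i=0$, and $(a_1,b_1,c_1)$ otherwise.
- Under $\tilde P$ their probabilities are $(b_0,a_0,c_0)$ if $\tilde x_i=0$, and $(b_1,a_1,c_1)$ otherwise.

Attaching the exponents from Table 1 gives $G$ and $\tilde G$. For $K=2$, $Q$ counts the edits at which the second event occurs, which gives the two Poisson-Binomial distributions.

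**(iii) Certificate.** By Proposition 1 and part (ii), $\rho_{x,\tilde x}(p)$ depends on $x,\tilde x$ only through the numbers of edits of each kind.

Let $x'\in\mathcal B(x)$, and let $h_p$ be the minimizer for the pair $(x,x')$ built from the regions in (i). It is a function of that pair's scores, so it reads only the coordinates where $x'$ differs from $x$. Since the sphere is non-empty, $x$ has at least $r_a$ zeros and $r_d+r_c$ non-zeros. We can therefore spend the budget left over by $x'$ on unedited coordinates and reach some $x''\in\mathcal S(x)$. The function $h_p$ does not read the new edits, so
$$\rho_{x,\tilde x}(p)=\rho_{x,x''}(p)\le\mathbb E\,h_p(\phi(x''))=\mathbb E\,h_p(\phi(x'))=\rho_{x,x'}(p).$$
Hence $\tilde x$ attains the minimum over the ball.

To compute the value, expand $G$ and $\tilde G$ one factor at a time. By the counts in (i), every partial product has $O(r^2)$ terms, so the $r$ steps cost $O(r^3)$ operations. There are only $O(r)$ terms if $K=2$, or if $p_+=p_-$ and we set $s=t$, and the cost is then $O(r^2)$. Sorting the regions and evaluating (3) stay within these bounds. For $K=2$, part (i) supplies the order. $\square$

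## B. Multi-Class Certificates

BGG's multi-class certificate follows from the same function $\rho=\rho_{x,\tilde x}$. Fix all class probabilities $p_y$ at $x$. Let $p=p_{y^*}$, and let $p'$ be the largest of the others, attained by the class $y'$. Let $\mu$ be the smallest possible margin at $\tilde x$ between $y^*$ and its strongest competitor.

**Proposition 3.** $\mu=\rho(p)+\rho(1-p')-1$.

*Proof.* At $\tilde x$, the class $y^*$ has probability at least $\rho(p)$. For $y\ne y^*$, the event that the output is not $y$ has probability at least $\rho(1-p_y)\ge\rho(1-p')$. This proves the lower bound.

For equality, note that $p\le1-p'$, so $h_p\le h_{1-p'}$ pointwise when both use the same order of regions. On input $z$, output $y^*$ with probability $h_p(z)$ and $y'$ with probability $1-h_{1-p'}(z)$. Divide the remainder among the other classes in proportion to $p_y$. (If $p+p'=1$, nothing remains.) This classifier has the prescribed probabilities at $x$. At $\tilde x$ it gives $y^*$ probability $\rho(p)$ and $y'$ probability $1-\rho(1-p')$. $\square$

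Part (iii) of both theorems therefore holds for $\mu$ as well. Since $\rho$ is non-decreasing, the certificate remains valid with a lower bound on $p$ and an upper bound on $p'$.
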